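# Joint Channel-and-Data Estimation with Low-Precision ADCs: Counterexamples to the Replica Formula and a Short Proof When One Factor Is Known

Claude

*Autonomous unpublished manuscript*

**Abstract**—Joint channel-and-data (JCD) estimation shortens the training of large multiple-input multiple-output (MIMO) receivers with coarse analog-to-digital converters (ADCs). Wen, Jin, Wong, Wang and Wu stated that the asymptotic mean-square errors (MSEs) of the Bayes-optimal JCD estimator solve a system of scalar fixed-point equations. We show that this statement is false, so it has no proof at full strength. For every quantizer and all positive antenna and pilot ratios, it fails with Gaussian data once the block is long enough. It also fails with any bounded proper constellation, such as QPSK, for suitable low signal-to-noise ratios and long blocks. We then give a short proof of the two cases in which one factor is known: data estimation with a known channel, at all but countably many antenna ratios, and channel estimation from i.i.d. proper pilots alone, at every pilot ratio.

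## I. Introduction

A base station with coarse ADCs needs long training sequences, which makes it attractive to use the payload for channel estimation as well. The main result of Wen *et al.* [1, Proposition 1], developed further in [2], describes the optimal such receiver by two coupled scalar Gaussian channels. Its derivation follows the replica calculation of Kabashima *et al.* [3] for matrix factorization.

Maillard *et al.* [4], who also credit C. Schmidt's thesis, argued by methods of statistical physics that [3] is not exact, because it treats the entries of a matrix product as jointly Gaussian. The same step occurs in [1]. In semi-blind estimation, it is well known that second-order data statistics leave a unitary ambiguity [5]. We are not aware of an earlier rigorous refutation for the quantized model with pilots.

When one factor is known, the problem is a generalized linear model. The quantized formula was predicted in [6]. Linear observations were treated rigorously in [7], [8], and real-valued models with general outputs by Barbier *et al.* [9]. The last is the simplest earlier proof we know that covers quantizers.

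In this paper, we first disprove the proposition of [1], for Gaussian data with long blocks and for bounded proper constellations with suitably strong noise and long blocks. We then prove it when one factor is known, apart from countably many ratios if the unknown factor is not Gaussian. This is less than the original statement, and it covers fewer output channels than [9]. However, it needs no interpolating output channel, no smoothing of the quantizer, no truncation of the prior and no separate universality argument.

That proof combines several known ideas. Adding one measurement and applying a conditional central limit theorem comes from Reeves and Pfister [7]. The Hamilton–Jacobi viewpoint follows Mourrat [11], and the adaptive, expanding path comes from [9], [10]. For concentration we use a pathwise information identity [12], [13] and a localization bound as in [14]. The last step uses Bussgang's identity [15].

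## II. System Model

We use the model of [1] with unit channel and symbol powers:
$$
\widetilde{\mathbf Y}=\mathsf Q_c(\mathbf Y),\qquad \mathbf Y=\mathbf Z+\mathbf W,\qquad \mathbf Z=\mathbf H\mathbf X/\sqrt K .
$$
The channel $\mathbf H\in\mathbb C^{N\times K}$ has i.i.d. $\mathcal N_{\mathbb C}(0,1)$ entries. The noise $\mathbf W$ has i.i.d. $\mathcal N_{\mathbb C}(0,\sigma^2)$ entries, with $\sigma>0$. The matrix $\mathbf X=[\mathbf X_1\ \mathbf X_2]$ has $T_1$ pilot columns and $T_2$ data columns, and we partition other matrices in the same way.

Each $\mathbf X_t$ has i.i.d. entries of mean zero and unit power, and $\mathbf H,\mathbf X_1,\mathbf X_2,\mathbf W$ are independent. A symbol law is *proper* if $\mathsf E X^2=0$, as for QPSK and square QAM. "Gaussian data" means $\mathcal N_{\mathbb C}(0,1)$ symbols.

The quantizer $\mathsf Q_c$ reports the bins of the real and imaginary parts. Its thresholds are $-\infty=r_0<r_1<\dots<r_{2^{\mathsf B}}=\infty$, with $\mathsf B\ge1$. We write $\mathsf P_{\rm out}(y|z)$ for the law of $\mathsf Q_c(z+W)$.

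The limit $K\to\infty$ is taken with $N/K\to\alpha>0$ and $T_t/K\to\beta_t$. Logarithms are natural. The symbols $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_{\mathsf F}$ denote the Euclidean, operator and Frobenius norms.

## III. JCD Estimation

The Bayes-optimal estimates $\widehat{\mathbf H}$ and $\widehat{\mathbf X}_2$ are the conditional means given $(\widetilde{\mathbf Y},\mathbf X_1)$. Their errors, normalized as in [2], are
$$
\mathsf{mse}_H=\frac{\mathsf E\|\mathbf H-\widehat{\mathbf H}\|_{\mathsf F}^2}{NK},\qquad 
\mathsf{mse}_X=\frac{\mathsf E\|\mathbf X_2-\widehat{\mathbf X}_2\|_{\mathsf F}^2}{KT_2}.
$$

Let $m(s)$ be the minimum MSE of a data symbol $X$ given $\sqrt sX+\mathcal N_{\mathbb C}(0,1)$. This function is continuous and nonincreasing, and the linear estimator gives $m(s)\le1/(1+s)$.

Let $\phi$ and $\Phi$ be the standard normal density and distribution function. For $q\in[0,1]$, put $\tau=\sigma^2+1-q$ and
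$$
\Psi_b(q,v)=\Phi\Big(\frac{\sqrt2r_b-v}{\sqrt\tau}\Big)-\Phi\Big(\frac{\sqrt2r_{b-1}-v}{\sqrt\tau}\Big).
$$
With primes on $\Psi_b$ denoting $v$-derivatives, and expectations over $v\sim\mathcal N(0,q)$, define
$$
\chi(q)=\sum_{b=1}^{2^{\mathsf B}}\mathsf E\frac{(\Psi_b')^2}{\Psi_b},\qquad 
h(q)=-2\sum_{b=1}^{2^{\mathsf B}}\mathsf E\,\Psi_b\log\Psi_b .
$$

**The replica claim** [1, Proposition 1]. *As $K\to\infty$, $(\mathsf{mse}_H,\mathsf{mse}_X)\to(1-q_H,1-q_X)$, where*
$$
\begin{aligned}
\tilde q_H&=\beta_1\chi(q_H)+\beta_2q_X\chi(q_Hq_X), & 1-q_H&=1/(1+\tilde q_H),\\
\tilde q_X&=\alpha q_H\chi(q_Hq_X), & 1-q_X&=m(\tilde q_X).
\end{aligned}\tag{1}
$$

In [1], the sum defining $\chi$ stops at $2^{\mathsf B}-1$. We regard this as a misprint, and our refutation applies to both readings.

**Lemma 1.** *Each summand of $\chi$ is continuous and nondecreasing, $\chi\le\sigma^{-2}$, and $h'=-\chi$. Moreover, $(\sigma^2+1-q)\chi(q)$ is nonincreasing.*

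*Proof:* See Appendix A. ∎

Under either reading, $\chi$ is therefore at least its first summand at $q=0$, namely
$$
\chi_0=\frac{\phi(u)^2}{(1+\sigma^2)\Phi(u)}>0,\qquad u=\frac{\sqrt2\,r_1}{\sqrt{1+\sigma^2}} .
$$
Let $\beta_1,\beta_2>0$. Every solution of (1) has $q_H>0$ and
$$
q_X\ge\frac{\tilde q_X}{1+\tilde q_X}\ge\frac{\alpha\chi_0q_H}{1+\alpha\chi_0},\qquad 
\frac{q_H}{1-q_H}=\tilde q_H\ge\beta_2\chi_0q_X .
$$
Dividing by $q_H$, we find that **every** solution satisfies
$$
1-q_H\le\frac{1+\alpha\chi_0}{\alpha\beta_2\chi_0^2}.\tag{2}
$$

## IV. Performance Analysis

By (2), the claim requires the channel error to decay like $1/\beta_2$. Gaussian data, however, cannot distinguish $\mathbf H$ from $\mathbf H\mathbf U$ for unitary $\mathbf U$.

**Proposition 1.** *For Gaussian data and any quantizer:*

*(a) $\mathsf{mse}_H\ge1-T_1/K$ for every $K$.*

*(b) If $\beta_1,\beta_2>0$, then*
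$$
\liminf_{K\to\infty}\mathsf{mse}_X\ge\Big(1+\frac{2\beta_1}{1+2\beta_1}\,\alpha\chi(1)\Big)^{-1}.
$$

*Proof:* (a) Given $\mathbf X_1$, let $\mathbf P$ be the orthogonal projection onto its column space, and let $\mathbf U=2\mathbf P-\mathbf I$. The map $(\mathbf H,\mathbf X_2)\mapsto(\mathbf H\mathbf U,\mathbf U\mathbf X_2)$ preserves both the prior and $\mathbf Z$. Hence $\widehat{\mathbf H}=\widehat{\mathbf H}\mathbf U$, that is, $\widehat{\mathbf H}(\mathbf I-\mathbf P)=0$. The total error is thus at least $\mathsf E\|\mathbf H(\mathbf I-\mathbf P)\|_{\mathsf F}^2\ge N(K-T_1)$.

Part (b) is proved in Appendix B. ∎

Part (a) and (2) already refute the claim when $0<\beta_1<1$ and $\beta_2$ is large. Neither more pilots nor a discrete constellation repairs it.

**Proposition 2.** *Let the data law be Gaussian, or bounded and proper. Suppose $\lambda=\beta_2/\sigma^4\ge1$. Put $\theta=\alpha/2$ for $\alpha\le1$ and $\theta=1-1/(2\alpha)$ for $\alpha\ge1$. For any quantizer,*
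$$
\liminf_{K\to\infty}\mathsf{mse}_H\ge\lambda^{-\theta}\exp\Big(-11-10\alpha-\frac{\beta_1+C\lambda}{\sigma^2}\Big).\tag{3}
$$
*Here $C$ depends only on $\alpha$ and the data law, and $C=0$ for Gaussian data.*

*Proof:* See Appendix C. ∎

**Corollary (the replica claim is false).** *Fix a quantizer, a pilot law and $\alpha,\beta_1>0$. In each of the following cases, $\liminf\mathsf{mse}_H>1-q_H$ for every solution of (1):*

*(a) the data are Gaussian, $\sigma$ is fixed, and $\beta_2$ is large enough;*

*(b) the data have a fixed bounded proper law, $\beta_2=\sigma^6$, and $\sigma$ is large enough.*

*Proof:* In both cases $\lambda\to\infty$, and (3) is at least a positive constant times $\lambda^{-\theta}$, with $\theta<1$. The bound (2) is $O(1/\lambda)$. In case (b), this follows from $\sigma^2\chi_0\to1/\pi$. ∎

The proof of (3) bounds a mutual information. Symmetry-breaking side information that adds $o(K^2)$ nats therefore leaves the corollary unchanged.

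We now turn to the valid cases. With perfect channel state information at the receiver (CSIR), we set $q_H=1$. With pilots only, we set $\beta_2=0$. In both cases (1) reduces to
$$
1-q=m(\gamma\chi(q)).\tag{4}
$$
For perfect CSIR, $\gamma=\alpha$. For pilots only, $\gamma=\beta_1$ and $m(s)=1/(1+s)$. To select among solutions, define
$$
\iota(s)=\int_0^sm,\qquad L(q)=h(q)-(1-q)\chi(q),
$$
$$
\mathcal P(q;\gamma,s)=\iota(s+\gamma\chi(q))+\gamma L(q).
$$

**Proposition 3.** *For each $\gamma>0$, some solution $q^\ast$ of (4) minimizes $\mathcal P(\cdot\,;\gamma,0)$ on $[0,1]$. It is unique for all but countably many $\gamma$, and for all $\gamma$ if the unknown factor is Gaussian. Whenever it is unique:*

*(a) with perfect CSIR and any zero-mean, unit-power data law, $\mathsf{mse}_X\to1-q^\ast$;*

*(b) with $T_2=0$ and proper pilots, $\mathsf{mse}_H\to1-q^\ast$.*

*Proof:* See Appendix D. ∎

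Other channel and symbol powers reduce to this statement by rescaling the noise and the thresholds.

## V. Numerical Results

The following examples evaluate the bounds above. No simulation is involved.

First take Gaussian data, a one-bit quantizer with $r_1=0$, and $\sigma^2=1$, $\alpha=4$, $\beta_1=1/2$, $\beta_2=100$. Then $\chi_0=1/(2\pi)$, so by (2) the claimed channel error is below $0.17$. By Proposition 1(a), the true asymptotic error is at least $0.5$.

Next take the setting of [1, Fig. 4]: Gaussian data, $\beta_1=1$, $\beta_2=9$ and $\sigma^2=0.1$. There, a three-bit receiver is reported to reach 7 bps/Hz at $\alpha=21.8$. This rate corresponds to $\tilde q_X=127$.

Consider any quantizer, any $\alpha\le22$, and any solution of (1), summed over all bins, with $\tilde q_X\ge120$. Then $q_X\ge120/121$ and $\chi(q_H)\ge\chi(q_Hq_X)\ge120/22$. Hence $\tilde q_H>54$ and $1-q_Hq_X<0.0265$. Lemma 1 gives
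$$
\alpha\chi(1)\le1.265\,\alpha\chi(q_Hq_X)\le1.265\cdot\tfrac{55}{54}\,\tilde q_X .
$$
By Proposition 1(b), $\liminf\mathsf{mse}_X\ge1/(1+0.86\,\tilde q_X)$. This exceeds the claimed value $1/(1+\tilde q_X)$ by at least 16%.

## VI. Conclusion

The fixed-point equations of [1] do not in general give the Bayes-optimal JCD errors, even for QPSK data. They are exact for channel estimation from proper pilots alone, and under perfect CSIR outside a countable set of antenna ratios. We have not determined the true limits when both factors are unknown.

## Appendix A: Proof of Lemma 1

Let $c_b=-(\log\Psi_b)''$. Then $c_b=1/\tau-\nu/\tau^2$, where $\nu\in[0,\tau]$ is the variance of $\mathcal N(v,\tau)$ conditioned on an interval. Thus $0\le c_b\le1/\tau$. Since $\sum_b\Psi_b''=0$,
$$
\sum_b(\Psi_b')^2/\Psi_b=\sum_b\Psi_bc_b\le1/\tau .
$$

Realize $v$ as a Brownian motion at time $q$. Because $\partial_q\Psi_b+\frac12\Psi_b''=0$, Itô's formula gives
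$$
\frac{d}{dq}\mathsf E\,\Psi_b\log\Psi_b=\frac12\mathsf E\frac{(\Psi_b')^2}{\Psi_b},\qquad 
\frac{d}{dq}\mathsf E\frac{(\Psi_b')^2}{\Psi_b}=\mathsf E\,\Psi_bc_b^2 .
$$
All the integrands are bounded. Hence $h'=-\chi$, each summand of $\chi$ is nondecreasing, and $\chi'\le\chi/\tau$. The last inequality says that $(\tau\chi)'\le0$. ∎

## Appendix B: Proof of Proposition 1(b)

We use Van Trees' argument [16] along translations and rotations together. Let $\mathsf E_*$ denote posterior expectation, and define the scores
$$
G_{nj}=\partial_{\bar Z}\log\mathsf P_{\rm out}(\widetilde Y_{nj}|Z_{nj}).
$$
Given $(\mathbf H,\mathbf X)$, they are independent and centered. Their conditional variance is a bounded continuous function of $Z_{nj}$, with mean $\chi(1)$ under $\mathcal N_{\mathbb C}(0,1)$. The scores grow at most linearly, which justifies the differentiations below.

Integration by parts in $\mathbf X_2$ gives
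$$
\mathsf E_*\mathbf X_2=\mathsf E_*\mathbf R_2,\qquad \mathbf R_2=\mathbf H^\dagger\mathbf G_2/\sqrt K .
$$

For skew-Hermitian $\mathbf A$, the map $(\mathbf H,\mathbf X_2)\mapsto(\mathbf He^{t\mathbf A},e^{-t\mathbf A}\mathbf X_2)$ preserves the prior and $\mathbf Z_2$. At $t=0$, the log-likelihood has derivative $\operatorname{Re}\operatorname{tr}(\boldsymbol\Omega^\dagger\mathbf A)$, where
$$
\boldsymbol\Omega=(\mathbf H^\dagger\mathbf G_1\mathbf X_1^\dagger-\mathbf X_1\mathbf G_1^\dagger\mathbf H)/\sqrt K .
$$
Therefore $\mathsf E_*[\operatorname{Re}\operatorname{tr}(\boldsymbol\Omega^\dagger\mathbf A)\mathbf X_2-\mathbf A\mathbf X_2]=0$. Multiply on the left by $\mathbf A$ and sum over a real orthonormal basis of the skew-Hermitian matrices. Since $\sum\mathbf A^2=-K\mathbf I$,
$$
\mathsf E_*\mathbf X_2=\mathsf E_*\mathbf R_1,\qquad \mathbf R_1=-\boldsymbol\Omega\mathbf X_2/K .
$$

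Each $Z_{nj}$ is asymptotically $\mathcal N_{\mathbb C}(0,1)$ and independent of any fixed finite set of entries of $\mathbf H$ and $\mathbf X$. It follows that $\mathsf E\|\mathbf R_2\|_{\mathsf F}^2/(KT_2)\to\alpha\chi(1)$. Similarly,
$$
\mathsf E|\Omega_{12}|^2=\frac{NT_1}{K}\,\mathsf E|\bar H_{11}G_{11}\bar X_{21}-H_{12}\bar G_{11}X_{11}|^2=(2\alpha\beta_1\chi(1)+o(1))K,
$$
because the cross term vanishes in the limit. The diagonal entries of $\boldsymbol\Omega$ have second moment $O(K)$, and $\boldsymbol\Omega$ is independent of $\mathbf X_2$. Hence $\mathsf E\|\mathbf R_1\|_{\mathsf F}^2/(KT_2)\to2\alpha\beta_1\chi(1)$.

Conditioning on $(\mathbf H,\mathbf X)$ shows that $\mathbf X_2,\mathbf R_1,\mathbf R_2$ are orthogonal in $L^2$. Put
$$
\mathbf S=\mathbf X_2-\frac{\mathbf R_1+2\beta_1\mathbf R_2}{1+2\beta_1}.
$$
Then $\mathsf E_*\mathbf S=0$, so $\mathsf E\operatorname{tr}[(\mathbf X_2-\widehat{\mathbf X}_2)^\dagger\mathbf S]=KT_2$. Also,
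$$
\frac{\mathsf E\|\mathbf S\|_{\mathsf F}^2}{KT_2}\to1+\frac{2\beta_1}{1+2\beta_1}\alpha\chi(1).
$$
The Cauchy–Schwarz inequality completes the proof. ∎

## Appendix C: Proof of Proposition 2

The two phases are independent given $\mathbf H$. The Gaussian rate-distortion bound and data processing therefore give
$$
NK\log\frac1{\mathsf{mse}_H}\le I(\mathbf H;\mathbf Y_1|\mathbf X_1)+I(\mathbf H;\mathbf Y_2)\le\frac{NT_1}{\sigma^2}+I(\mathbf H;\mathbf Y_2).\tag{5}
$$
We show that $\mathbf Y_2$ reveals little beyond $\mathbf H\mathbf H^\dagger$, which has fewer parameters than $\mathbf H$.

Write $\mathbf H=\boldsymbol\Lambda\mathbf U$, with $\mathbf U$ unitary and $\Lambda_{ij}=0$ for $j>i$. There are $M=(\theta+o(1))NK$ positions with $j\le i$. Let $\widetilde{\boldsymbol\Lambda}=\boldsymbol\Lambda+\boldsymbol\Xi/\sqrt\lambda$, where $\boldsymbol\Xi$ has fresh i.i.d. $\mathcal N_{\mathbb C}(0,1)$ entries in these positions and zeros elsewhere. Put
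$$
\boldsymbol\Sigma=\sigma^2\mathbf I+\boldsymbol\Lambda\boldsymbol\Lambda^\dagger/K,\qquad 
\widetilde{\boldsymbol\Sigma}=\sigma^2\mathbf I+\widetilde{\boldsymbol\Lambda}\widetilde{\boldsymbol\Lambda}^\dagger/K .
$$
Let $\mathcal N$ and $\widetilde{\mathcal N}$ be the centered circular Gaussian laws with these covariances.

Given $\mathbf H$, the columns of $\mathbf Y_2$ are i.i.d. with a law $P_{\mathbf H}$ of covariance $\boldsymbol\Sigma$. Hence $D(P_{\mathbf H}\|\widetilde{\mathcal N})=D(P_{\mathbf H}\|\mathcal N)+D(\mathcal N\|\widetilde{\mathcal N})$. Bounding $I(\mathbf H;\mathbf Y_2|\widetilde{\boldsymbol\Lambda})$ with the reference law $\widetilde{\mathcal N}^{\otimes T_2}$ gives
$$
I(\mathbf H;\mathbf Y_2)\le I(\mathbf H;\widetilde{\boldsymbol\Lambda})+T_2\,\mathsf ED(\mathcal N\|\widetilde{\mathcal N})+T_2\,\mathsf ED(P_{\mathbf H}\|\mathcal N).\tag{6}
$$

*First term.* Since $\mathsf E\|\boldsymbol\Lambda\|_{\mathsf F}^2=NK$, the Gaussian capacity formula bounds it by
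$$
M\log(1+\lambda NK/M)\le M\log\lambda+NK .
$$

*Second term.* Adding the reverse divergence gives
$$
D(\mathcal N\|\widetilde{\mathcal N})\le\operatorname{tr}[(\boldsymbol\Sigma-\widetilde{\boldsymbol\Sigma})(\widetilde{\boldsymbol\Sigma}^{-1}-\boldsymbol\Sigma^{-1})]\le\|\boldsymbol\Sigma-\widetilde{\boldsymbol\Sigma}\|_{\mathsf F}^2/\sigma^4 .
$$
We have $\mathsf E\|\boldsymbol\Xi\boldsymbol\Lambda^\dagger\|_{\mathsf F}^2\le N^2K$ and $\mathsf E\|\boldsymbol\Xi\boldsymbol\Xi^\dagger\|_{\mathsf F}^2\le NK(N+K)$. Thus $\mathsf E\|\boldsymbol\Sigma-\widetilde{\boldsymbol\Sigma}\|_{\mathsf F}^2\le10N(1+N/K)/\lambda$, and the second term is at most $(10+10\alpha+o(1))NK$.

*Third term.* It vanishes for Gaussian data. Otherwise, let $\rho=\|\mathbf H\|^2/(K\sigma^2)$. A column of $\mathbf Y_2$ can be generated as
$$
\mathbf H(\mathbf x+\boldsymbol\xi/\sqrt\rho)/\sqrt K+\mathbf w' .
$$
Here $\boldsymbol\xi$ is standard Gaussian, and $\mathbf w'$ is independent Gaussian noise of covariance $\sigma^2\mathbf I-\mathbf H\mathbf H^\dagger/(K\rho)\succeq0$. By data processing, $D(P_{\mathbf H}\|\mathcal N)\le Kd(\rho)$, where $d(\rho)$ is the divergence of $(\sqrt\rho X+\xi)/\sqrt{1+\rho}$ from $\mathcal N_{\mathbb C}(0,1)$.

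We claim that $d(\rho)\le C'\rho^3$, a form of the second-order optimality of proper inputs [17]. For $\rho\ge1$, use $d(\rho)\le\log(1+\rho)$. For $\rho\le1$, put $t=\rho/(1+\rho)$ and let $X'$ be an independent copy of $X$. Bounding $d$ by the chi-square divergence and evaluating the Gaussian integral gives
$$
1+d(\rho)\le\mathsf E\,\frac1{1-t^2}\exp\frac{2t\operatorname{Re}(X\bar X')-t^2(|X|^2+|X'|^2)}{1-t^2}.
$$
On the right, the coefficient of $t$ vanishes because $\mathsf EX=0$. The coefficient of $t^2$ is $1-2+2\mathsf E(\operatorname{Re}X\bar X')^2$, which vanishes by properness. The remainder is $O(t^3)$ because $X$ is bounded. This proves the claim.

The standard Gaussian norm bound $\mathsf E\|\mathbf H\|^6=O(K^3)$ now bounds the third term by $(C\lambda/\sigma^2+o(1))NK$. Substituting the three bounds into (6) and (5) proves (3). ∎

## Appendix D: Proof of Proposition 3

The columns of $\mathbf X_2$ in case (a), and the rows of $\mathbf H$ in case (b), are conditionally independent copies of one problem. We estimate $\mathbf x\in\mathbb C^K$, with i.i.d. entries of law $P$, from
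$$
\mathcal D_n=(\mathbf a_i,y_i)_{i\le n},\qquad y_i=\mathsf Q_c(\mathbf a_i^T\mathbf x/\sqrt K+w_i),\qquad n/K\to\gamma .
$$
The $\mathbf a_i$ have i.i.d. proper entries of mean zero and unit power. Each $y_i$ takes $J=4^{\mathsf B}$ values.

Add the side observation $\mathbf v_s=s\mathbf x+\boldsymbol\xi_s$, where $\boldsymbol\xi$ is an independent complex Brownian motion with covariance $s\mathbf I$. Let
$$
\hat{\mathbf x}_s=\mathsf E[\mathbf x|\mathcal D_n,\mathbf v_s],\qquad q_n(s)=\mathsf E|\hat{\mathbf x}_s|^2/K .
$$
Since $\mathbf v_s$ is sufficient for its past, $\hat{\mathbf x}_s$ is a martingale and $q_n$ is nondecreasing. Our goal is $q_n(0)\to q^\ast$. Define
$$
\mathcal Z_n(s)=\int P^{\otimes K}(d\mathbf u)\,e^{2\operatorname{Re}\mathbf u^\dagger\mathbf v_s-s|\mathbf u|^2}\prod_{i\le n}\mathsf P_{\rm out}(y_i|\mathbf a_i^T\mathbf u/\sqrt K)
$$
and $f_n(s)=s-\mathsf E\log\mathcal Z_n(s)/K$.

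Kailath's formula [12] states that, for a square-integrable signal in independent Brownian noise, the log-likelihood ratio against pure noise is $\int(2\operatorname{Re}\hat{\mathbf x}_t^\dagger d\mathbf v_t-|\hat{\mathbf x}_t|^2dt)$. Applied given $\mathcal D_n$, it yields
$$
\log\frac{\mathcal Z_n(s)}{\mathcal Z_n(0)}=\int_0^s(|\mathbf x|^2-|\mathbf x-\hat{\mathbf x}_t|^2)\,dt+2\operatorname{Re}\int_0^s\hat{\mathbf x}_t^\dagger d\boldsymbol\xi_t .\tag{7}
$$
The last term has mean zero and variance at most $2sK$. Also, $\mathcal Z_{n+1}/\mathcal Z_n$ is the predictive probability of $y_{n+1}$. Consequently,
$$
f_0=\iota,\qquad f_n(s)-f_n(0)=\int_0^s(1-q_n),\qquad K(f_{n+1}-f_n)=e_n .\tag{8}
$$
Here $e_n(s)$ is the conditional entropy of $y_{n+1}$ given $(\mathbf a_{n+1},\mathcal D_n,\mathbf v_s)$. It is nonincreasing in $n$.

We will show that $e_n\approx h(q_n)$, solve the resulting recursion, and remove the side observation. In Steps 1–4, estimates are uniform over $n\le RK$ and $s\le R$, for any fixed $R$.

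**Step 1: $U=\log\mathcal Z_n(s)$ satisfies $\mathsf E|U-\mathsf EU|=o(K)$.**

Given $\mathbf x$, the measurements and $\boldsymbol\xi_s$ are independent. Deleting a measurement changes $U$ by the logarithm of its predictive probability, whose second moment is at most $J\max_{0\le p\le1}p\log^2p\le J$. The gradient of $U$ in $\mathbf v_s$ is $2\hat{\mathbf x}_s$. The Efron–Stein and Gaussian Poincaré inequalities give
$$
\mathsf E\operatorname{Var}(U|\mathbf x)\le Jn+2sK .
$$

It remains to treat $\bar U(\mathbf x)=\mathsf E[U|\mathbf x]$, which is a symmetric function. Take an independent copy of $\mathbf x$ and permute its entries to be closest to $\mathbf x$, breaking ties uniformly. The result $\mathbf x'$ is exchangeable, so it still has law $P^{\otimes K}$. Moreover $\mathsf E|\mathbf x-\mathbf x'|^2=o(K)$, because empirical measures of a square-integrable law converge in mean-square Wasserstein distance.

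Generate $\mathbf y',\mathbf v',U'$ from $\mathbf x'$ with the same $\mathbf a_i$ and the same noises. By symmetry of $\bar U$, the variable $\bar U(\mathbf x')$ is an independent copy of $\bar U(\mathbf x)$. Hence
$$
\mathsf E|\bar U-\mathsf EU|\le\mathsf E|U-U'|=2\mathsf E(U-U')_+ .
$$
Let $\pi$ be the conditional law of $\mathbf y'$ given $\mathbf v'$ and the $\mathbf a_i$. Change $\mathbf v_s$ to $\mathbf v'$, using convexity of $U$ in $\mathbf v_s$, and then change $\mathbf y$ to $\mathbf y'$. This gives
$$
U-U'\le2s|\hat{\mathbf x}_s||\mathbf x-\mathbf x'|+\log\frac{\pi(\mathbf y)}{\pi(\mathbf y')}.
$$
The first term has mean $o(K)$.

The Hamming distance $d=d(\mathbf y,\mathbf y')$ also has mean $o(K)$, because the noise has bounded density and there are finitely many thresholds. For $0<\varepsilon<1$, summing over all possible values of $\mathbf y$ gives
$$
\mathsf E\,\varepsilon^{d}\frac{\pi(\mathbf y)}{\pi(\mathbf y')}\le\mathsf E\sum_{\mathbf k,\mathbf l}\varepsilon^{d(\mathbf k,\mathbf l)}\pi(\mathbf k)\le(1+J\varepsilon)^n .
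$$
Since $\log_+t\le t$, it follows that
$$
\mathsf E\log_+\frac{\pi(\mathbf y)}{\pi(\mathbf y')}\le1+nJ\varepsilon+\log(1/\varepsilon)\,\mathsf Ed .
$$
Divide by $K$, let $K\to\infty$, and then let $\varepsilon\to0$.

**Step 2: The posterior concentrates for most $s$.**

Let $\mathbf C_s$ be the posterior covariance, and put
$$
\omega_n(s)=\mathsf E\big||\hat{\mathbf x}_s|^2/K-q_n(s)\big|+\mathsf E\|\mathbf C_s\|/K .
$$
Fix $\delta>0$. Let $\mathcal E_t=|\mathbf x-\hat{\mathbf x}_t|^2/K$ and
$$
\Delta=q_n(s+\delta)-q_n(s)=\mathsf E|\hat{\mathbf x}_{s+\delta}-\hat{\mathbf x}_s|^2/K .
$$
By (7), Step 1 and the law of large numbers, the average of $\mathcal E_t$ over $[s,s+\delta]$ is within $o(1)$ of its mean in $L^1$. On that interval, Cauchy–Schwarz gives $\mathsf E|\mathcal E_t-\mathcal E_s|\le2\sqrt\Delta$. Now $|\hat{\mathbf x}_s|^2/K$ is the posterior mean of $|\mathbf x|^2/K-\mathcal E_s$. The first term of $\omega_n(s)$ is therefore at most $4\sqrt\Delta+o(1)$.

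Let $\mathbf u$ be a top unit eigenvector of $\mathbf C_s$. The statistic $\mathbf u^\dagger(\mathbf v_{s+\delta}-\mathbf v_s)/\delta$ estimates $\mathbf u^\dagger\mathbf x$ with MSE $1/\delta$. Hence
$$
\mathsf E\|\mathbf C_s\|=\mathsf E|\mathbf u^\dagger(\mathbf x-\hat{\mathbf x}_{s+\delta})|^2+\mathsf E|\mathbf u^\dagger(\hat{\mathbf x}_{s+\delta}-\hat{\mathbf x}_s)|^2\le1/\delta+K\Delta .
$$
Since $\int_0^R\Delta\,ds\le\delta$, we obtain $\int_0^R\omega_n\le5\sqrt{R\delta}+o(1)$. As $\delta$ is arbitrary, $\int_0^R\omega_n\to0$.

**Step 3: One new measurement.**

We prove that
$$
\int_0^R|e_n(s)-h(q_n(s))|\,ds\to0 .\tag{9}
$$
The integrand is bounded. By Step 2, it suffices to show that $e_n(s)\to h(q)$ along any sequence $(K,n,s)$ with $\omega_n(s)\to0$ and $q_n(s)\to q$.

Let $\mathbf x^1,\mathbf x^2$ be independent posterior samples. The Gram matrix of $(\hat{\mathbf x}_s,\mathbf x^1-\hat{\mathbf x}_s,\mathbf x^2-\hat{\mathbf x}_s)/\sqrt K$ tends in probability to $\operatorname{diag}(q,1-q,1-q)$. Indeed, its off-diagonal entries have conditional second moments at most $\|\mathbf C_s\|(|\hat{\mathbf x}_s|^2+\operatorname{tr}\mathbf C_s)/K^2$, and $|\mathbf x^j|^2/K\to1$.

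Finite variance gives $\mathsf E\max_k|x_k|^2=o(K)$. The same holds for posterior samples and, by Jensen's inequality, for posterior means. Put
$$
\mathbf a=\mathbf a_{n+1},\qquad \hat z=\mathbf a^T\hat{\mathbf x}_s/\sqrt K,\qquad z^j=\mathbf a^T\mathbf x^j/\sqrt K .
$$
By the Lindeberg central limit theorem and properness, $(\hat z,z^1-\hat z,z^2-\hat z)$ converges to independent circular Gaussians with variances $q,1-q,1-q$.

Let $\bar p$ be the predictive law of $y_{n+1}$. For a pair of bins $y=(b,b')$, let
$$
p_q(y|\hat z)=\Psi_b(q,\sqrt2\operatorname{Re}\hat z)\,\Psi_{b'}(q,\sqrt2\operatorname{Im}\hat z).
$$
This is the average of $\mathsf P_{\rm out}(y|\cdot)$ over $\mathcal N_{\mathbb C}(\hat z,1-q)$. Therefore
$$
\mathsf E\big(\bar p(y)-p_q(y|\hat z)\big)^2=\mathsf E\prod_{j=1}^2\big(\mathsf P_{\rm out}(y|z^j)-p_q(y|\hat z)\big)\to0 .
$$
Entropy is continuous on a finite alphabet, so $e_n(s)\to h(q)$.

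**Step 4: $f_n(s)\to F(\gamma,s):=\min_q\mathcal P(q;\gamma,s)$ when $n/K\to\gamma$.**

By Lemma 1, $h$ is concave with derivative $-\chi$. Thus
$$
h(p)-(1-p)\chi(q)\le L(q),\tag{10}
$$
with equality exactly when $\chi(p)=\chi(q)$.

Given $p_0,\dots,p_{n-1}\in[0,1]$, define $s_n=s$ and $s_j=s_{j+1}+\chi(p_j)/K$. Write $Q_j=q_j(s_{j+1})$. Telescoping $f_{j+1}(s_{j+1})-f_j(s_j)$ with (8) gives
$$
f_n(s)=\iota\Big(s+\frac1K\sum_j\chi(p_j)\Big)+\frac1K\sum_j\big[h(Q_j)-(1-Q_j)\chi(p_j)\big]+\mathrm{err}(s).
$$
Here $|\mathrm{err}(s)|\le K^{-1}\sum_j\eta_j(s_{j+1})$, where
$$
\eta_j(t)=|e_j(t)-h(q_j(t))|+\chi(1)\big[q_j(t+\chi(1)/K)-q_j(t)\big].
$$
By (9) and monotonicity of $q_j$, the integral of $\eta_j$ over any bounded interval tends to zero uniformly in $j$.

We make two choices of path.

- Take $p_j=q$ for all $j$. Then (10) gives $f_n(s)\le\mathcal P(q;n/K,s)+\mathrm{err}(s)$.
- Take $p_j=Q_j$, recursively from $j=n-1$ downwards. Each bracket equals $L(p_j)$, and concavity of $\iota$ gives
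$$
f_n(s)\ge\frac1n\sum_j\mathcal P(p_j;n/K,s)+\mathrm{err}(s)\ge F(n/K,s)+\mathrm{err}(s).
$$

For both choices, induction shows that $s_j-s$ is bounded and nondecreasing in $s$. The map $s\mapsto s_j$ therefore does not shrink distances. Hence $\int_0^R\eta_j(s_{j+1})\,ds\le\int_0^{R'}\eta_j$ for a fixed $R'$, and $\int_0^R|\mathrm{err}|\to0$.

Finally, $f_n$, $\mathcal P$ and $F$ are 1-Lipschitz in $s$. Averaging the two bounds over arbitrarily short intervals proves the convergence at every $s\ge0$.

**Step 5: The fixed point.**

Call $q$ *optimal at $(\gamma,s)$* if it minimizes $\mathcal P(\cdot\,;\gamma,s)$ and satisfies $1-q=m(s+\gamma\chi(q))$. To find such a point, take any minimizer $q$ and put $p=1-m(s+\gamma\chi(q))$. Concavity of $\iota$ and (10) give
$$
\mathcal P(p;\gamma,s)\le\iota(s+\gamma\chi(q))+\gamma[h(p)-(1-p)\chi(q)]\le\mathcal P(q;\gamma,s).
$$
Equality must hold, so $\chi(p)=\chi(q)$ and $p$ is optimal.

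If $q$ is optimal at $(\gamma,s)$, concavity of $\iota$ also gives
$$
F(\gamma',s')\le F(\gamma,s)+(\gamma'-\gamma)h(q)+(s'-s)(1-q).\tag{11}
$$
The function $F(\cdot,0)$ is a minimum of concave functions, so it is concave and differentiable outside a countable set. At a point of differentiability, (11) determines $h(q)$. It then determines $q$, since $h$ is strictly decreasing.

For Gaussian $P$, (4) reads $q=\gamma(1-q)\chi(q)$. The right side is nonincreasing by Lemma 1, so uniqueness holds for every $\gamma$.

Now suppose that $q^\ast$ is the unique optimal point at $(\gamma,0)$. By compactness, optimal points at $(\gamma',s')$ tend to $q^\ast$ as $(\gamma',s')\to(\gamma,0)$. Apply (11) at both ends of an interval. It shows that difference quotients of $F$ near $(\gamma,0)$ tend to $h(q^\ast)$ in the first variable and to $1-q^\ast$ in the second.

By monotonicity, $q_n(\delta)$ lies between the averages of $q_n$ on $[0,\delta]$ and $[\delta,2\delta]$. Likewise, $e_n(s)$ lies between the averages of $e_j(s)$ over the preceding and following $\lfloor\delta K\rfloor$ indices. By (8) and Step 4, the limits of these averages are given by difference quotients of $F$. Hence
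$$
\lim_{\delta\to0}\limsup_{K\to\infty}\big(|q_n(\delta)-q^\ast|+|e_n(0)-e_n(\delta)|\big)=0 .\tag{12}
$$

**Step 6: Removing the side observation.**

Let $g(z)=\Pr\{\operatorname{Re}(z+W)>r_1\}$. This function is strictly increasing in $\operatorname{Re}z$, so $\kappa=\mathsf E[g(Z)\bar Z]>0$ for $Z\sim\mathcal N_{\mathbb C}(0,1)$. If $(Z,\zeta)$ is centered and jointly circular Gaussian, regressing $\zeta$ on $Z$ gives Bussgang's identity
$$
\mathsf E[g(Z)\bar\zeta]=\kappa\,\mathsf E[Z\bar\zeta].
$$

For $s\in\{0,\delta\}$, draw a fresh sample $\mathbf x^{(s)}$ from the posterior given $(\mathcal D_n,\mathbf v_s)$. Let $g_s$ be the average of $g(\mathbf a^T\mathbf x^{(s)}/\sqrt K)$ over this sample. Then $g_0$ and $g_\delta$ are the predictive probabilities of one event, without and with the side observation. Pinsker's inequality gives
$$
\mathsf E(g_\delta-g_0)^2\le\tfrac12\big(e_n(0)-e_n(\delta)\big).
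$$

Put $\mathbf u=\hat{\mathbf x}_\delta-\hat{\mathbf x}_0$ and $\zeta=\mathbf a^T\mathbf u/\sqrt K$, so that $\mathsf E|\zeta|^2\le1$. Apply the central limit theorem as in Step 3, along subsequences on which the Gram matrix of $(\mathbf x^{(s)},\mathbf u)/\sqrt K$ converges in law. This matrix is uniformly integrable, and $|\mathbf x^{(s)}|^2/K\to1$. Bussgang's identity, applied given the limiting matrix, yields
$$
\mathsf E[g_s\bar\zeta]=\kappa\,\mathsf E[\mathbf u^\dagger\mathbf x^{(s)}]/K+o(1)=\kappa\,\mathsf E[\mathbf u^\dagger\hat{\mathbf x}_s]/K+o(1).
$$
Subtract the two identities and apply Cauchy–Schwarz:
$$
0\le\kappa\big(q_n(\delta)-q_n(0)\big)=\kappa\,\mathsf E|\mathbf u|^2/K\le\sqrt{\tfrac12\big(e_n(0)-e_n(\delta)\big)}+o(1).
$$
Together with (12), this proves $q_n(0)\to q^\ast$. ∎
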